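# Matchings and the Best Decay Rate of Linear Networks Under Acyclic Incommensurate Vibrations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vibrational control stabilizes a network by shaking its couplings, without measuring its state. Qin, Nobili, Bassett, and Pasqualetti proposed placing one fast sinusoid on each edge of an acyclic set, and asked how much robustness such designs can deliver. We study this question for connected bidirectional linear networks and rationally independent frequencies. We prove a lower bound on the growth exponent of the averaged system, determined by the trace and by the failures of Hall's matching condition among identical nodes. When the couplings are positive, or the graph is a tree, we show that the bound is the exact infimum in three cases: the graph has a perfect matching, it is factor-critical, or it is bipartite with at most two types of nodes. In the first two cases the infimum is the mean diagonal entry, which no zero-mean input can beat. A negative infimum also gives the best robustness level, provided that node states may be rescaled.

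**Index Terms:** Vibrational Control, Network Systems, Matchings, Inverse Eigenvalue Problems

## I. Introduction

Many networks must be kept stable although their states cannot be observed in real time. Vibrational control meets this need with fast, pre-designed oscillations of the coupling weights. The network then behaves, on average, like one with different weights.

In their study of cluster synchronization, Qin, Nobili, Bassett, and Pasqualetti [1] reduce the design of vibrations to a problem about linear networks. They select an acyclic set of edges and give each edge its own sinusoid, at incommensurate frequencies, so that the signal sources need no coordination. After their Theorem 2, they ask which robustness levels this method can realize.

The method has a visible limitation: it never changes a diagonal entry of the system matrix. We show that it can nevertheless spread the damping of a single node evenly over an arbitrarily large network of unstable nodes. Whether it can do so depends on the matchings of the graph.

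**Related work.** Meerkov [2] proved that a nonderogatory matrix is vibrationally stabilizable exactly when its trace is negative, if every entry may be vibrated. The same threshold governs stabilization by noise [3] and by a constant skew-symmetric matrix [4]. These results impose no sparsity on the input. We borrow from [3], [4] the idea of mixing modes by fast rotation.

Vibrations confined to existing edges are studied in [1], [5], [6], which give sufficient conditions. The structural results of [5], [6] remove edges from a network of stable nodes. Once no cycle remains, the growth exponent is the *largest* diagonal entry. Under the hypotheses below, we lower it to the *mean* diagonal entry.

Our lower bound uses a rank argument of the kind familiar from structurally fixed modes [7]. Our construction needs a new inverse eigenvalue result, Lemma 2. Its closest predecessor is the convexity theorem for Jacobi matrices in [8], which corresponds to a path graph. Degree arguments for inverse eigenvalue problems appear in [9], and our count of the degree at diagonal matrices is modeled on localization formulas for moment maps [10].

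**Paper contributions.** First, we bound the averaged growth exponent from below for all acyclic designs with rationally independent frequencies (Theorem 1). Second, for positive couplings, and for trees with couplings of any sign, we prove that the bound is exact on three classes of networks (Theorem 2). These are graphs with a perfect matching, factor-critical graphs, and bipartite graphs with at most two diagonal values. Third, for such couplings on a bipartite graph, we deduce that negative trace guarantees stabilizability by these designs exactly when there is a perfect matching (Corollary 1). Finally, we treat isolated Kuramoto clusters with a weakly driven hub, and give examples that delimit the results.

**Notation.** The largest real part of an eigenvalue of $M$ is $\alpha(M)$. We write $e_i$ for the coordinate vectors, $E_{ij}=e_ie_j^\top$, $[M,N]=MN-NM$, and $\mathrm i=\sqrt{-1}$. The Euclidean, spectral, and Frobenius norms are $|\cdot|$, $\|\cdot\|$, and $\|\cdot\|_F$. Time averages are denoted by $\langle\cdot\rangle$.

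## II. Problem Formulation

### A. Linear Network Systems

Consider $\dot x=Ax$, where $A=[a_{ij}]\in\mathbb R^{n\times n}$ and $n\ge2$. For $i\ne j$, a nonzero $a_{ij}$ is the *coupling* on the directed edge $(j,i)$. Throughout, the network is bidirectional, meaning that $a_{ij}\neq0$ exactly when $a_{ji}\ne0$, and its undirected graph $\mathcal G$ is connected. The couplings need not be symmetric. The entries of $D=\operatorname{diag}(a_{11},\dots,a_{nn})$ may have any sign.

The following assumption is needed for the constructions, but not for the lower bound.

**Assumption 1.** All couplings are positive, or $\mathcal G$ is a tree.

### B. Vibrational Control

**Definition 1.** A *design* consists of a set $\mathcal F$ of directed edges with no directed cycle or self-loop, real amplitudes $u_e$, and frequencies $\beta_e>0$ that are linearly independent over $\mathbb Q$. It acts by

$$\dot x=\Big(A+\frac1\varepsilon V\Big(\frac t\varepsilon\Big)\Big)x,\qquad V(s)=\sum_{e=(j,i)\in\mathcal F}u_e\sin(\beta_es)E_{ij}.\tag{1}$$

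Almost every choice of frequencies is rationally independent. The wording of [1] asks only for irrational ratios. That also permits resonances such as $\beta_1+\beta_2=\beta_3$, which our lower bound does not cover.

Let $\Psi$ be the fundamental matrix of $\Psi'=V\Psi$ with $\langle\Psi\rangle=I$, constructed in Appendix A. The averaged matrix is $\bar A=\langle\Psi^{-1}A\Psi\rangle$. Any other fundamental matrix, including the one used in [1], gives a similar matrix. Define

$$\alpha^\star(A)=\inf_{\text{designs}}\alpha(\bar A).$$

In [1], the robustness of a Hurwitz matrix $B$ is $\mathcal R(B)=1/\lambda_{\max}(X_B)$, where $B^\top X_B+X_BB=-I$. This number depends on the units chosen at each node. We therefore set

$$\mathcal R^\star(A)=\sup\mathcal R(T^{-1}\bar AT),$$

where the supremum is over designs with Hurwitz $\bar A$ and over positive diagonal $T$.

**Objective:** Determine $\alpha^\star(A)$ and $\mathcal R^\star(A)$ from the graph and the diagonal of $A$.

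## III. Preliminary

### A. Graph-theoretical Notations

For a node set $\mathcal U$, let $\mathcal N(\mathcal U)$ be the set of nodes with a neighbor in $\mathcal U$. A *matching* is a set of disjoint edges, and it is *perfect* if it covers every node. A graph is *factor-critical* if deleting any one node leaves a graph with a perfect matching. For instance, a graph with a Hamiltonian cycle has a perfect matching when $n$ is even and is factor-critical when $n$ is odd.

A *star partition* divides the nodes into groups, each consisting of a center and at least one leaf adjacent to that center. Further edges inside a group are allowed. Star partitions always exist, because a minimal edge cover is a disjoint union of stars.

### B. Averaged Dynamics

**Lemma 1.**

(i) For every design, $\bar a_{ij}=a_{ij}-c_{ij}a_{ji}$ for some real numbers $c_{ij}$ with $c_{ii}=0$. Thus $\bar A$ keeps the diagonal and the off-diagonal zeros of $A$.

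(ii) Let $c_{ij}\ge0$ be given on an acyclic set of edges $(j,i)$, and let $c_{ij}=0$ elsewhere. Then $[a_{ij}-c_{ij}a_{ji}]$ is a limit of averaged matrices of designs.

(iii) For every design, the largest Lyapunov exponent of (1) tends to $\alpha(\bar A)$ as $\varepsilon\to0$.

The form in (i) goes back to [2], and (iii) is standard averaging. A proof is included in Appendix A.

**Remark 1.** Theorem 2 of [1] states (ii) as an exact identity, but consecutive vibrated edges interact. In a triangle, vibrating only $(1,2)$ and $(2,3)$, with parameters $u_1,\beta_1$ and $u_2,\beta_2$, also produces

$$c_{31}=\frac{u_1^2u_2^2}{2(\beta_1^2-\beta_2^2)^2}.$$

Lemma 4 of [6] excludes consecutive edges. We keep them and suppress their interaction by separating the frequencies. On a tree, the choice $u_e=\beta_e\sqrt{2c_{ij}}$ is already exact.

## IV. Vibrational Stabilization: A Lower Bound

By Liouville's formula, no zero-mean input gives a largest Lyapunov exponent below $\operatorname{tr}A/n$. Designs face a second obstruction. For $\gamma\in\mathbb R$, let

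$$k_\gamma=\max\big\{|\mathcal U|-|\mathcal N(\mathcal U)|:\ a_{ii}=\gamma\text{ for all }i\in\mathcal U\big\}.$$

The empty set is allowed, so $k_\gamma\geq0$. Since no node is isolated, $\sum_\gamma k_\gamma<n$. Define

$$\underline\alpha(A)=\max\left\{\ \max_{\gamma:\,k_\gamma>0}\gamma,\ \ \frac{\operatorname{tr}A-\sum_\gamma k_\gamma\gamma}{n-\sum_\gamma k_\gamma}\ \right\},\tag{2}$$

where a maximum over the empty set is $-\infty$.

**Theorem 1 (Matching bound).** For every design, each $\gamma$ with $k_\gamma>0$ is an eigenvalue of $\bar A$ of multiplicity at least $k_\gamma$. Consequently,

$$\alpha^\star(A)\ge\underline\alpha(A)\ge\operatorname{tr}A/n.$$

If $\bar A$ is Hurwitz, then $\mathcal R(T^{-1}\bar AT)\le-2\underline\alpha(A)$ for every real invertible $T$.

The proof is in Appendix B. The two terms of (2) describe different losses. A frozen unstable mode prevents stabilization outright. A frozen stable mode holds damping that the other modes cannot use.

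## V. Reaching the Bound by Vibrational Control

### A. Linear Systems

Our main result shows that these are the only losses on three classes of networks.

**Theorem 2 (Exact optimal rate).** Let Assumption 1 hold, together with one of the following conditions:

(i) $\mathcal G$ has a perfect matching;

(ii) $\mathcal G$ is factor-critical;

(iii) $\mathcal G$ is bipartite and the $a_{ii}$ take at most two values.

Then $\alpha^\star(A)=\underline\alpha(A)$. In cases (i) and (ii), this value is $\operatorname{tr}A/n$. Whenever the value is negative, $\mathcal R^\star(A)=-2\underline\alpha(A)$.

The optimum does not depend on the sizes of the couplings. Scaling all amplitudes of a design continuously to zero shows that every exponent in $(\underline\alpha(A),\alpha(A)]$ is realized.

**Corollary 1.** Let $\mathcal G$ be bipartite, and fix couplings that satisfy Assumption 1. The following are equivalent:

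(a) $\mathcal G$ has a perfect matching;

(b) $\alpha^\star(A)=\operatorname{tr}A/n$ for every choice of the diagonal;

(c) for every diagonal with negative sum, some design makes $\bar A$ Hurwitz.

Both results are proved in Appendix E. The construction has three steps.

1. Order the nodes, and vibrate each edge from its earlier node to its later node. Choose the amplitudes so that, in the limit of Lemma 1(ii), $T^{-1}\bar AT=D+S$ with $T$ diagonal and $S$ skew-symmetric.
2. Choose $T$ so that the matched pairs rotate rapidly, at nearly equal frequencies. Each pair then acts as one complex node whose frequency can be tuned.
3. Tune the frequencies and the remaining scales so that all modes receive the same damping.

The last step is the difficult one. Acyclicity leaves one direction of every edge unchanged, so the entries of $S$ are tied to the node scales and cannot be selected independently. The next lemma shows that this freedom is enough.

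**Lemma 2 (Equal sharing among modes).** Let $\mathcal A$ be a set of pairs $(p,q)$ with $1\le p<q\le m$, and let $g_{pq}\in\mathbb C\setminus\{0\}$ for $(p,q)\in\mathcal A$. Suppose that

$$d=\sum_{(p,q)\in\mathcal A}f_{pq}(e_p-e_q),\qquad f_{pq}\ge0,$$

and that the pairs with $f_{pq}>0$ form a connected graph on $\{1,\dots,m\}$. For $\phi\in\mathbb R^m$, let $K(\phi)$ be the Hermitian matrix with

$$K_{pq}=\overline{K_{qp}}=g_{pq}e^{\phi_p-\phi_q}\quad\text{for }(p,q)\in\mathcal A,$$

and all other entries zero. Then, for any $\Lambda_1<\dots<\Lambda_m$, there are $\omega,\phi\in\mathbb R^m$ such that $H=\operatorname{diag}(\omega)+K(\phi)$ has eigenvalues $\Lambda_1,\dots,\Lambda_m$ and every eigenvector $v$ of $H$ satisfies $v^*\operatorname{diag}(d)v=0$.

The proof is in Appendix C. It leads to an upper bound on every connected graph, proved in Appendix D.

**Lemma 3 (Star partitions).** Let Assumption 1 hold. Take a star partition with centers $o_1,\dots,o_m$, and for each $p$ a real unit vector $\xi_p$ supported on the leaves of star $p$. Put

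$$\nu=\frac1{2m}\sum_{p=1}^m\big(a_{o_po_p}+\xi_p^\top D\xi_p\big),$$

$$\zeta=\max\big\{z^\top Dz:\ |z|=1,\ z\perp e_{o_p}\text{ and }z\perp\xi_p\text{ for all }p\big\},$$

and $\theta=\max\{\nu,\zeta\}$. Then $\alpha^\star(A)\le\theta$. If $\theta<0$, then $\mathcal R^\star(A)\ge-2\theta$.

**Remark 2.** The proof establishes existence and gives no bound on the amplitudes. The scaling $T$ may be badly conditioned, and we do not claim the level $-2\underline\alpha(A)$ with $T=I$. We also leave open whether Hall's condition, $|\mathcal N(\mathcal U)|\ge|\mathcal U|$ for all $\mathcal U$, suffices for $\alpha^\star(A)=\operatorname{tr}A/n$ on every non-bipartite graph with positive couplings.

### B. Kuramoto-Oscillator Networks

Consider an isolated cluster of identical oscillators,

$$\dot\vartheta_i=\omega_0+\sum_{j\ne i}w_{ij}\sin(\vartheta_j-\vartheta_i),\qquad i=0,\dots,n.$$

In the coordinates $x_i=\vartheta_i-\vartheta_0$, its Jacobian $J$ at synchrony is given by

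$$J_{ij}=w_{ij}-w_{0j}\quad(i\ne j),\qquad J_{ii}=-w_{0i}-\sum_{j\ne i}w_{ij}.$$

Adding a signal $v$ to $w_{ij}$ and $-v$ to $w_{i0}$ adds exactly $vE_{ij}$ to $J$. This pairing is taken from [1]. It implements a design for $J$, with sums of sinusoids on the edges leaving node $0$.

**Corollary 2.** Suppose that $w_{i0}>0$ and $w_{ij}\ge w_{0j}\ge0$ for all distinct $i,j\ge1$. Suppose also that $J$ is bidirectional, with a connected graph that has a perfect matching or is factor-critical. Then paired vibrations make synchrony locally exponentially stable at any prescribed positive rate below $\frac1n\sum_{i\ne j}w_{ij}$, where the sum includes node $0$.

The proof is in Appendix E. The hypotheses hold, for example, for every complete cluster with $w_{ij}>w_{0j}$ for all distinct $i,j\geq1$.

## VI. Examples

All couplings in this section equal $1$.

**One stable node can suffice.** Take a path on four nodes with diagonal $(1,1,1,-7)$. Removing edges leaves three unstable eigenvalues. Instead, choose $(c_{21},c_{32},c_{43})=(3,6,24)$. With $z=\lambda+1$,

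$$\det(\lambda I-\bar A)=z^4+6z^2+6.$$

Hence $z^2=-3\pm\sqrt3<0$, and all four eigenvalues have real part $-1=\operatorname{tr}A/4$.

**Many stable nodes may not suffice.** Take a star whose center has $a_{ii}=2$ and whose $n-1$ leaves have $a_{ii}=-1$. Here $k_{-1}=n-2$, and Theorem 2(iii) gives $\alpha^\star(A)=1/2$ for every $n$. In contrast, $\operatorname{tr}A/n\to-1$.

**Independence of the frequencies matters.** Take a path on three nodes with diagonal $(1,-3,1)$. By Theorem 1, every design leaves an eigenvalue at $1$. Now use the common-frequency input $V(s)=N\sin s$ with $N=4E_{21}-4E_{32}$, in the spirit of [6]. With the fundamental matrix $e^{-N\cos s}$, the averaged matrix is

$$A+\tfrac14[N,[N,A]]=\begin{bmatrix}1&1&0\\-11&-3&1\\-32&-11&1\end{bmatrix}.$$

Its characteristic polynomial $\lambda^3+\lambda^2+17\lambda+13$ is Hurwitz.

**Theorem 2(iii) fails for three values.** Change the last diagonal to $(1+\delta,-3,1)$ with $\delta>0$ small, so that $\underline\alpha(A)=(\delta-1)/3<0$. Every design has $\bar a_{23}\bar a_{32}\le1$. Whenever $\alpha(\bar A)<1$,

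$$(1-\alpha(\bar A))^3\le\det(I-\bar A)=\delta\,\bar a_{23}\bar a_{32}\le\delta.$$

Therefore $\alpha^\star(A)\ge1-\delta^{1/3}>0$.

## Appendix

### A. Proof of Lemma 1

For a directed path $\pi$ in $\mathcal F$, define $\psi_\pi$ recursively. The empty path has $\psi=1$. If $\pi$ consists of $\pi'$ followed by the edge $e$, let $\psi_\pi$ be the zero-mean primitive of $u_e\sin(\beta_es)\psi_{\pi'}(s)$. Its frequencies have the form $\sum_{e\in\pi}\pm\beta_e$ and are nonzero, so the recursion is well defined.

Let $\Psi_{ij}$ be the sum of $\psi_\pi$ over all paths from $j$ to $i$. Then $\Psi'=V\Psi$ and $\langle\Psi\rangle=I$. Since $\Psi-I$ is nilpotent, $(\Psi^{-1})_{ij}$ is the corresponding sum of

$$\chi_\pi=\sum(-1)^r\psi_{\pi_1}\cdots\psi_{\pi_r}.$$

Here the sum is over all ways of cutting $\pi$ into consecutive nonempty paths, and the empty path has $\chi=1$. The frequencies of $\chi_\pi$ also have the form $\sum_{e\in\pi}\pm\beta_e$.

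(i) We have

$$\bar a_{ij}=\sum_{p,q}a_{pq}\sum_{\pi':\,p\to i}\ \sum_{\pi:\,j\to q}\langle\chi_{\pi'}\psi_\pi\rangle.$$

By rational independence, a term vanishes unless $\pi$ and $\pi'$ have the same edges. Either both are empty, so that $(p,q)=(i,j)$, or they are the same nonempty path, so that $(p,q)=(j,i)$. This proves (i), with

$$c_{ij}=-\sum_{\text{nonempty }\pi:\,j\to i}\langle\chi_\pi\psi_\pi\rangle.$$

Acyclicity gives $c_{ii}=0$. A single edge contributes $u_e^2/(2\beta_e^2)$. A two-edge path contributes

$$\frac{u_1^2u_2^2}{8\beta_1\beta_2}\Big[\frac1{(\beta_1-\beta_2)^2}-\frac1{(\beta_1+\beta_2)^2}\Big],$$

which is the value in Remark 1. On a tree, the ends of a path with two or more edges are nonadjacent, so such a path does not affect $\bar A$.

(ii) Number the nodes so that every vibrated edge $e=(j,i)$ has $j<i$. Choose independent frequencies $\beta_e\in[R^{-j},2R^{-j}]$, and set $u_e=\beta_e\sqrt{2c_{ij}}$ with the prescribed $c_{ij}$.

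Consider a path whose first edge has frequency $\beta$. Each later frequency is at most $2/R$ times the preceding one. For $R\ge6$, every frequency arising in the recursion therefore has modulus at least $\beta/2$, and

$$\sup_s|\psi_\pi(s)|\le\prod_{e\in\pi}\frac{2|u_e|}{\beta}.$$

This is $O(1)$ for one edge and $O(1/R)$ for longer paths. All $\chi_\pi$ are then $O(1)$, so only the single-edge contributions survive as $R\to\infty$.

(iii) Let $U$ be a bounded primitive of the zero-mean trigonometric polynomial $\Psi^{-1}A\Psi-\bar A$. For small $\varepsilon$, the substitution $x=\Psi(t/\varepsilon)(I+\varepsilon U(t/\varepsilon))z$ is bounded and has a bounded inverse. It gives

$$\dot z=(\bar A+O(\varepsilon))z\quad\text{uniformly in }t.\tag{3}$$

Exponential dichotomies and their ranks persist under uniformly small perturbations [11]. Apply this to $\bar A-\gamma I$ for $\gamma$ slightly above and slightly below $\alpha(\bar A)$. ∎

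### B. Proof of Theorem 1

Let $\mathcal U$ attain $k_\gamma$. By Lemma 1(i), the columns of $\bar A-\gamma I$ indexed by $\mathcal U$ vanish outside the rows in $\mathcal N(\mathcal U)$. The kernel of this matrix thus has dimension at least $k_\gamma$.

After these eigenvalues are removed, the remaining ones have the mean displayed in (2), because $\operatorname{tr}\bar A=\operatorname{tr}A$. Hence $\alpha(\bar A)\ge\underline\alpha(A)$. Also, $\operatorname{tr}A/n$ is a convex combination of the numbers over which (2) maximizes.

Finally, let $B$ be Hurwitz and $Bx=\lambda x$ with $|x|=1$. Then $2\operatorname{Re}\lambda\cdot x^*X_Bx=-1$, which gives $\mathcal R(B)\le-2\alpha(B)$. ∎

### C. Proof of Lemma 2

The case $m=1$ is trivial. Let $m\ge2$, let $L=\{\phi\in\mathbb R^m:\sum_p\phi_p=0\}$, and let $f_{\min}$ be the smallest positive $f_{pq}$.

We use the Brouwer degree at $0$ of a continuous map on an open set whose zero set is compact [12]. It is additive over disjoint open sets that together contain the zeros. It is invariant under homotopies whose total zero set is compact. A nonzero degree implies the existence of a zero.

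*Step 1: unbounded sequences.* Suppose that $|\phi|\to\infty$ along a sequence in $L$ on which $K(\phi)$ is bounded. Pass to a subsequence with $\phi/|\phi|\to\hat\phi$. Boundedness gives $\hat\phi_p\le\hat\phi_q$ for all $(p,q)\in\mathcal A$.

Let $\mathcal I$ be the set of indices where $\hat\phi$ is smallest. It is nonempty and proper. Every pair $(p,q)\in\mathcal A$ that joins $\mathcal I$ to its complement has $p\in\mathcal I$, and at least one such pair has $f_{pq}>0$. Therefore

$$K_{pq}\to0\ \text{ for all these pairs},\qquad\sum_{p\in\mathcal I}d_p\ge f_{\min}.\tag{4}$$

*Step 2: a homotopy.* Let $\mathcal O$ be the open set of $(\omega,\phi)\in\mathbb R^m\times L$ where $H$ has simple eigenvalues $\lambda_1<\dots<\lambda_m$. Denote unit eigenvectors by $v_k$. For $s\ge0$, define

$$F_s(\omega,\phi)=(\lambda-\Lambda,\ y),\qquad y_k=v_k^*\big(sK-\operatorname{diag}(d)\big)v_k.$$

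Since $\sum_ky_k=0$, this is a continuous map into $\mathbb R^m\times L$. We need a zero of $F_0$.

The zeros with $s$ in a compact interval form a compact set. Indeed, $\|H\|_F=|\Lambda|$ at a zero, which bounds $\omega$ and $K$. If $\phi$ were unbounded, Step 1 would give a limit matrix $H$ that is block diagonal with respect to $\mathcal I$. This limit has the simple spectrum $\Lambda$ and still satisfies $y=0$. Its eigenvectors supported on $\mathcal I$ form an orthonormal basis of $\mathbb C^{\mathcal I}$. Summing $y_k$ over them gives $\sum_{p\in\mathcal I}d_p=0$, contrary to (4). Finite limits of zeros also have spectrum $\Lambda$, so they remain in $\mathcal O$.

Thus $\deg F_s$ does not depend on $s$. We compute it for one large $s$.

*Step 3: localization.* At a zero,

$$0=\sum_k\Lambda_ky_k=\operatorname{tr}\big(H(sK-\operatorname{diag}(d))\big)=s\|K\|_F^2-\omega^\top d.$$

Hence $s\|K\|_F^2<C:=|\Lambda||d|+1$. For a permutation $\pi$, write $\Lambda^\pi_p=\Lambda_{\pi(p)}$ and

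$$\mathcal O_\pi=\big\{(\omega,\phi):\ |\omega-\Lambda^\pi|<s^{-1/4},\ \ s\|K\|_F^2<C\big\}.$$

By Weyl's inequality, for large $s$ these disjoint sets contain all zeros and have closures inside $\mathcal O$. On the closure of $\mathcal O_\pi$, perturbation theory for simple eigenvalues gives, up to a phase,

$$v_{\pi(p)}=e_p+\sum_{q\ne p}\frac{K_{qp}}{\omega_p-\omega_q}e_q+O(s^{-1}).$$

Consequently,

$$\lambda_{\pi(p)}=\omega_p+O(s^{-1/2}),\qquad y_{\pi(p)}=G_\pi(\phi)_p-d_p+O(s^{-1/4}),\tag{5}$$

where the constants depend only on $m$, $\Lambda$, and $d$, and

$$G_\pi(\phi)=\sum_{(p,q)\in\mathcal A}\frac{2s|K_{pq}|^2}{\Lambda^\pi_p-\Lambda^\pi_q}(e_p-e_q).$$

Observe that

$$(\Lambda^\pi)^\top G_\pi(\phi)=s\|K\|_F^2.\tag{6}$$

Relabel both components of $F_s$ by $\pi$. This operation has determinant $\operatorname{sgn}\pi$ on each of $\mathbb R^m$ and $L$, so it preserves the degree. Join the relabeled map by a straight line to $(\omega-\Lambda^\pi,\ G_\pi(\phi)-d)$. For large fixed $s$, this homotopy has a compact zero set in $\mathcal O_\pi$, for three reasons:

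- Where $|\omega-\Lambda^\pi|=s^{-1/4}$, the first component is nonzero by (5).
- Where $s\|K\|_F^2=C$, the inner product of the second component with $\Lambda^\pi$ is at least $1-O(s^{-1/4})$, by (6).
- An unbounded sequence has a subsequence satisfying (4). Along it, the sum of the second component over $\mathcal I$ has upper limit at most $-f_{\min}+O(s^{-1/4})<0$.

By (6), every zero of $G_\pi-d$ in $L$ satisfies $s\|K\|_F^2<C$. It follows that

$$\deg F_s=\sum_\pi\deg(G_\pi-d),$$

where each degree on the right is taken on $L$.

*Step 4: the local degrees.* Suppose first that $\Lambda^\pi_p>\Lambda^\pi_q$ for all $(p,q)\in\mathcal A$. Then $G_\pi-d$ is the gradient on $L$ of

$$\sum_{(p,q)\in\mathcal A}\Big[\frac{s|g_{pq}|^2}{\Lambda_p^\pi-\Lambda_q^\pi}e^{2(\phi_p-\phi_q)}-f_{pq}(\phi_p-\phi_q)\Big].$$

Every summand is bounded below, and those with $f_{pq}>0$ tend to infinity as $|\phi_p-\phi_q|\to\infty$. By connectedness, the function is coercive and has a positive definite Hessian on $L$. Its gradient has exactly one zero, and the degree is $1$.

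Otherwise, some $(p,q)\in\mathcal A$ has $\Lambda^\pi_p<\Lambda^\pi_q$. Replace $d$ by $d+r(e_p-e_q)$ with $r\geq0$, which only increases $f_{pq}$. By (6), any zero satisfies

$$s\|K\|_F^2=(\Lambda^\pi)^\top d-r(\Lambda^\pi_q-\Lambda^\pi_p).$$

Thus $K$ is bounded on the zeros. So is $\phi$, because otherwise summing the equation over $\mathcal I$ would contradict (4). For large $r$ the right side is negative, and there is no zero. The degree is therefore $0$.

The permutation $\pi(p)=m+1-p$ is of the first kind. Hence $\deg F_0\ge1$, and $F_0$ has a zero. ∎

### D. Proof of Lemma 3

For every $\eta>0$, we find a design, a positive diagonal $T$, and a symmetric $X$ such that $B=T^{-1}\bar AT$ satisfies

$$\|X-I\|<\eta,\qquad B^\top X+XB\prec2(\theta+\eta)I.\tag{7}$$

Testing (7) on eigenvectors gives $\alpha(B)\le\theta+O(\eta)$. If $\theta<0$ and $\eta$ is small, comparison of Lyapunov equations gives $X_B\preceq X/(2|\theta+\eta|)$. Both claims follow as $\eta\to0$. Since (7) is strict, it is enough to prove it for a limit matrix from Lemma 1(ii).

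The numbers $\nu$ and $\zeta$ depend continuously on the $\xi_p$ and do not change when entries of $\xi_p$ change sign. We may therefore assume that

$$\kappa_j:=\xi_p(j)/a_{o_pj}>0\quad\text{for every leaf }j\text{ of star }p.$$

Set $\kappa_i=1$ at centers. Let $\ell_i=0$ at centers and $\ell_i=1$ at leaves.

*Step 1: ordering the nodes.* Put

$$w_p=(e_{o_p}+\mathrm i\xi_p)/\sqrt2,\qquad d_p^0=w_p^*Dw_p-\nu,$$

so that $\sum_pd_p^0=0$. Choose $d$ with $|d-d^0|<\eta/2$ and $\sum_pd_p=0$, such that no nonempty proper subset of its entries sums to zero.

Contract each star to a point and take a spanning tree of the resulting graph. Write $d$ as a combination of the vectors $e_p-e_q$ along this tree. Orient each tree edge so that its coefficient is nonnegative, and number the stars so that $p<q$ on every oriented edge $(p,q)$. Then number the nodes star by star, with each center before its leaves.

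*Step 2: choosing orders of magnitude.* Maximize $d^\top h$ over $h\in\mathbb R^m$, subject to

$$h_p-h_q\le\ell_i-\ell_j\tag{8}$$

for every edge $\{i,j\}$ with $i$ in star $p$, $j$ in star $q$, and $p<q$. This linear program is feasible, as $h_p=p$ shows. Its dual is feasible by Step 1. Fix an optimal $h$, and call an edge *tight* if (8) holds with equality.

Let $\mathcal A$ consist of the pairs $(p,q)$ joined by a tight edge. Complementary slackness gives

$$d=\sum_{(p,q)\in\mathcal A}f_{pq}(e_p-e_q),\qquad f_{pq}\ge0.$$

The entries of $d$ sum to zero on each component of the support of $f$. By the choice of $d$, this support connects all $m$ stars.

*Step 3: choosing the weights.* For $\omega,\phi\in\mathbb R^m$ and large $\tau$, let $T=\operatorname{diag}(\sigma_i)$, where

$$\sigma_i=\kappa_i(\tau+\omega_p)^{\ell_i}\,\tau^{-h_p}e^{-\phi_p}\quad\text{for }i\text{ in star }p.$$

On each edge with $i<j$, vibrate only the direction $(i,j)$, with

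$$c_{ji}=\frac{a_{ji}}{a_{ij}}+\frac{\sigma_j^2}{\sigma_i^2}.\tag{9}$$

These directed edges form an acyclic set. For positive couplings, $c_{ji}>0$. Trees are checked at the end of this step. After conjugation by $T$, the matrix of Lemma 1(ii) becomes

$$B=D+S,\qquad S_{ij}=-S_{ji}=a_{ij}\sigma_j/\sigma_i\quad(i<j),$$

with $S$ skew-symmetric.

Between a center and one of its leaves, $S_{o_pj}=(\tau+\omega_p)\xi_p(j)$. Between two leaves of one star, $S_{ij}$ is constant. Between different stars, (8) shows that $S_{ij}$ tends to $a_{ij}(\kappa_j/\kappa_i)e^{\phi_p-\phi_q}$ on tight edges and to zero on the others. Thus, as $\tau\to\infty$,

$$S=\tau S_0+S_1+o(1),\qquad S_0=\sum_p\big(e_{o_p}\xi_p^\top-\xi_pe_{o_p}^\top\big).$$

Let $W=[w_1,\dots,w_m]$, and let the columns of $Z$ be a real orthonormal basis of $\ker S_0$. The columns of $W$, $\overline W$, and $Z$ are orthonormal bases of the eigenspaces of $S_0$ for $\mathrm i$, $-\mathrm i$, and $0$.

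Consider the Hermitian matrix $H=-\mathrm iW^*S_1W$. Edges between leaves of one star contribute nothing to it, by skew-symmetry. Hence $H=\operatorname{diag}(\omega)+K(\phi)$, with

$$g_{pq}=-\mathrm i\sum_{\text{tight }\{i,j\}}\overline{w_p(i)}\,a_{ij}\frac{\kappa_j}{\kappa_i}\,w_q(j),$$

where $i$ lies in star $p$ and $j$ in star $q$. This sum is nonzero for $(p,q)\in\mathcal A$. On a tree it has a single term. For positive couplings, every term is a positive multiple of the same number $\mathrm i^{\ell_j-\ell_i}=\mathrm i^{h_q-h_p}$.

Lemma 2 now provides $\omega,\phi$ for the spectrum $\Lambda_k=k\rho$, where $\rho$ is as large as we wish.

If $\mathcal G$ is a tree, then so is $\mathcal A$, and every edge between stars is tight. In that case, apply Lemma 2 with $\Lambda_k=k$ and multiply $H$ by $\rho$. The result has the required form, because on a tree we can choose $\phi$ so that each $e^{\phi_p-\phi_q}$ is multiplied by $\rho$. All ratios $\sigma_j/\sigma_i$ in (9) are then large when $\rho$ and $\tau$ are large. So $c_{ji}>0$ for couplings of either sign.

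*Step 4: the Lyapunov matrix.* In an orthonormal eigenbasis $v_k$ of $H$, define a Hermitian matrix $Q$ with zero diagonal by

$$v_k^*Qv_l=\frac{v_k^*\operatorname{diag}(d)v_l}{\mathrm i(\Lambda_l-\Lambda_k)}\qquad(k\ne l).$$

Since $v_k^*\operatorname{diag}(d)v_k=0$ for every $k$, we have

$$[Q,\mathrm iH]=\operatorname{diag}(d),\qquad\|Q\|\le|d|/\rho.$$

The matrix $Y_1=WQW^*+\overline{WQW^*}$ is real symmetric. It commutes with $S_0$ and satisfies $Y_1Z=0$ and $\|Y_1\|\le|d|/\rho$.

Let $M=D-[Y_1,S_1]$. Then

$$W^*MW=\overline W^{\,*}M\overline W=\nu I+\operatorname{diag}(d^0-d),\qquad Z^\top MZ=Z^\top DZ.$$

Let $M_0$ be the block diagonal part of $M$ with respect to the eigenspaces of $S_0$. It is real symmetric, and $M_0\preceq(\theta+\eta/2)I$. Dividing the other blocks of $M$ by the corresponding differences of eigenvalues of $S_0$ gives a real symmetric $Y_2$ with $[Y_2,S_0]=M-M_0$.

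For $Y=Y_1+Y_2/\tau$, we obtain

$$[Y,S]=[Y_1,S_1]+[Y_2,S_0]+o(1)=D-M_0+o(1).$$

With $X=I-2Y$, it follows that

$$B^\top X+XB=2D-2[Y,S]-2(DY+YD)=2M_0-2(DY_1+Y_1D)+o(1).$$

Choosing first $\rho$ and then $\tau$ sufficiently large proves (7). ∎

### E. Proofs of Theorem 2 and the Corollaries

By Theorem 1 and Lemma 3, it suffices to find a star partition and vectors $\xi_p$ with $\max\{\nu,\zeta\}\le\underline\alpha(A)$. We use two observations.

*First observation.* Declare some nodes *spare*, and let $\mu$ be the mean of $a_{ii}$ over the other nodes. Suppose that those other nodes are partitioned into edges and three-node paths, each with a designated center, which for a path is its middle node. Suppose also that:

- the ends $i,j$ of each three-node path satisfy $a_{ii}\le\mu\le a_{jj}$;
- each spare node $i$ has $a_{ii}\le\mu$ and is adjacent to a center.

Then we can achieve $\max\{\nu,\zeta\}=\mu$. Attach each spare node as a leaf, with a zero entry in $\xi_p$. On each three-node path, choose a unit vector $z$ supported on its ends with $z^\top Dz=\mu$, and take $\xi_p\perp z$ on the same ends. The compression of $D$ that defines $\zeta$ is diagonal. Its entries are $\mu$ and the diagonal values of the spare nodes, so $\zeta\le\mu$. Subtracting its trace from $\operatorname{tr}D$ gives $\nu=\mu$.

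*Second observation.* Let $x_0,\dots,x_{2r}$, with $r\ge1$, be a path whose first diagonal value is at most $\mu$ and whose last is at least $\mu$. Take the smallest $j\ge1$ for which the value at $x_{2j}$ is at least $\mu$. Then $x_{2j-2},x_{2j-1},x_{2j}$ is a three-node path of the required kind, and the rest of the path splits into edges.

**Case (i).** Use the perfect matching, with no spare nodes and $\mu=\operatorname{tr}A/n$.

**Case (ii).** Again let $\mu=\operatorname{tr}A/n$. Choose distinct nodes $i,j$ with $a_{ii}\le\mu\le a_{jj}$, and perfect matchings of $\mathcal G-i$ and $\mathcal G-j$. Their union contains an alternating path from $i$ to $j$ with an even number of edges. Split it by the second observation, and use either matching on the remaining nodes.

**Case (iii).** Any star partition gives $\max\{\nu,\zeta\}\le\max_ia_{ii}$. This settles the case of one diagonal value. With two values $\gamma_-<\gamma_+$, it also settles the case $k_{\gamma_+}>0$.

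Assume that $k_{\gamma_+}=0$, and write $k=k_{\gamma_-}$. Then

$$\mu:=\underline\alpha(A)=\frac{\operatorname{tr}A-k\gamma_-}{n-k}\in[\gamma_-,\gamma_+].$$

In a bipartite graph, the least number of nodes of a set $\mathcal Q$ that a matching leaves uncovered is

$$\max_{\mathcal U\subseteq\mathcal Q}\big(|\mathcal U|-|\mathcal N(\mathcal U)|\big).$$

This follows from the deficiency form of Hall's theorem on each side, together with the Mendelsohn–Dulmage theorem, which says that coverable subsets of the two sides can be covered simultaneously [13].

Hence there is a matching $\mathcal M_+$ that covers all $\gamma_+$-nodes, and a matching $\mathcal M_-$ that misses exactly $k$ of the $\gamma_-$-nodes. Augmentation uncovers no node, so both may be taken to be maximum matchings. Declare those $k$ missed nodes spare. The other nodes have mean value $\mu$.

Since both matchings are maximum, the components of their union are isolated nodes, common edges, even cycles, and paths with an even number of edges. Isolated nodes are spare. On common edges and cycles, use $\mathcal M_-$. On a path, the end missed by $\mathcal M_+$ has value $\gamma_-$. If the other end has value $\gamma_+$, apply the second observation. Otherwise that end is spare, and we use $\mathcal M_-$.

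This produces $|\mathcal M_-|$ groups, so any choice of one edge from each group is a maximum matching. Therefore no spare node is adjacent to another spare node or to an end of a three-node path.

Nor can both nodes of a two-node group have spare neighbors. Those neighbors would be distinct, because $\mathcal G$ is bipartite, and they would give an augmenting path. We can thus choose the centers so that every spare node is adjacent to one. The first observation completes the proof of Theorem 2. ∎

**Corollary 1.** Theorem 2 gives (a)⇒(b), and (b)⇒(c) is immediate. If there is no perfect matching, Hall's theorem gives a set $\mathcal U$ within one side such that $|\mathcal N(\mathcal U)|<|\mathcal U|$. Put $a_{ii}=1$ on $\mathcal U$ and $a_{ii}=-n$ elsewhere. The trace is negative, but $\alpha^\star(A)\ge1$ by Theorem 1. Thus (c) fails. ∎

**Corollary 2.** The couplings of $J$ are positive, and every edge needed for the paired vibrations exists. Moreover, $\operatorname{tr}J=-\sum_{i\ne j}w_{ij}$. By Theorem 2 and (3), some design and some small $\varepsilon$ make the linearization uniformly exponentially stable at a rate above the prescribed one. For this fixed input, the nonlinear remainder is $O(|x|^2)$ uniformly in time. The prescribed rate therefore holds locally. ∎
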